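\documentclass[10pt]{article}

\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=2cm]{geometry}

\newtheorem{Theorem}{Theorem}\newtheorem{Lemma}{Lemma}\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}\newtheorem{Definition}{Definition}\newtheorem{Remark}{Remark}\newtheorem{Case}{Case}
\newcommand{\re}{\operatorname{Re}}\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Sharp spectral localization for preconditioned non-Hermitian multilevel block Toeplitz matrices whose symbols share a scalar factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f,g$ be bounded $k$-variate symbols with values in the $s\times s$ matrices, and assume that the convex hull of the essential numerical range of $g$ avoids $0$. A common positive scalar factor $w$ cancels from $g^{-1}f$, so the known distribution theorem for preconditioned Toeplitz matrices does not see it. We ask where such a factor can move the eigenvalues of $T_n^{-1}(wg)T_n(wf)$. Let $\Omega$ be the set of $\lambda$ for which no constant matrix $C$ satisfies $\re(C^*(f-\lambda g))\ge I$ a.e. We prove that, if $k\ge2$ and the components of $n$ exceed a bound depending only on $s$, the eigenvalues obtained from positive trigonometric polynomials $w$ form a dense subset of $\Omega$. For $k=1$ and $s\ge2$ this can fail, even if $n$ is allowed to vary. For $k\ge2$ and continuous periodic symbols, we also characterize the $\lambda$ at which the resolvents, measured in the $w$-weighted norm, are bounded as $n\to\infty$ by a constant independent of $w$. The constant matrix $C$ is then replaced by $2^k$ analytic matrix polynomials, one for each corner of the index box. This is a Widom--Devinatz theorem for matrix-valued symbols in several variables which needs only scalar weights. As an application, we find the exact worst-case convergence factor of the ideal GMRES bound, in the weighted norm, for $k\ge2$.
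\end{abstract}

\section{Introduction}\label{sec1}

We write $\mathcal M_s$ for the complex $s\times s$ matrices, $I_k:=(-\pi,\pi)^k$, and $L^p(k,s)$ for the functions $I_k\to\mathcal M_s$ with entries in $L^p$. An integral with no measure indicated is a mean value over the cube. With $z:=({\rm e}^{\mathbf ix_1},\ldots,{\rm e}^{\mathbf ix_k})$ and $e:=(1,\ldots,1)$, a symbol $a\in L^1(k,s)$ generates the multilevel block Toeplitz matrices
$$T_n(a):=[\widehat a_{i-j}]_{i,j=e}^n,\qquad \widehat a_j:=\int z^{-j}a,\qquad n\in\mathbb N^k.$$

Donatelli, Garoni, Mazza, Serra-Capizzano and Sesana \cite{DGMSS} studied the preconditioned matrices $T_n^{-1}(g)T_n(f)$ under the hypothesis
\begin{equation}\label{H}
f,g\in L^\infty(k,s),\qquad 0\notin{\rm Coh}[\mathcal{ENR}(g)],
\end{equation}
where $\mathcal{ENR}$ is the essential numerical range and ${\rm Coh}$ is the convex hull. They proved that the eigenvalues are distributed as $g^{-1}f$ whenever the essential range of $g^{-1}f$ has empty interior and connected complement. Such a result leaves room for outliers, and their experiments display them. To confine the outliers they use the localization theorem of \cite{HST}, see also \cite{ST}: $\lambda$ is not an eigenvalue if $f-\lambda g$ is sectorial, possibly after a constant similarity. In the Hermitian scalar one-level case the corresponding interval is known to be filled by the eigenvalues \cite{Serra}. We know of no converse in the non-Hermitian block case.

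The two tools have a common blind spot. If $w$ is a positive continuous periodic scalar function, replacing $(f,g)$ by $(wf,wg)$ changes neither $g^{-1}f$ nor the uniform sectoriality of $f-\lambda g$. Yet cancelling a common factor is exactly what a band Toeplitz preconditioner is designed to do, and the matrices
$$A_n(w):=T_n^{-1}(wg)T_n(wf)$$
do depend on $w$. The problem addressed here is to determine \emph{how far a common scalar factor can move the spectrum}. We always assume \eqref{H}, and we denote by $\mathcal W$ the set of strictly positive scalar trigonometric polynomials. Factors in $\mathcal W$ preserve the band structure. Our results are of three kinds.
\begin{itemize}
\item \emph{Fixed size.} For $k\ge2$, the closure of the set swept by the eigenvalues is exactly a set $\Omega$ described by a linear matrix inequality (Theorem \ref{main}). Hence no closed enclosure that is blind to $w$ can improve on $\Omega$. The equality can fail when $k=1$ and $s\ge2$ (Theorem \ref{onelevel}).
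\item \emph{Growing size.} For $k\ge2$, a single integrable factor, depending on one extra variable, makes the eigenvalues accumulate at every point of $\Omega$ (Theorem \ref{single}). For $k\ge2$ and continuous periodic data, we determine the set $\Omega_\infty\subseteq\Omega$ on which a factor can make the weighted resolvents arbitrarily large for all large $n$ (Theorem \ref{corner}).
\item \emph{Krylov methods.} For $k\ge2$, the set $\Omega$ gives the exact worst-case convergence factor of the ideal GMRES bound in the weighted norm (Proposition \ref{gmres}).
\end{itemize}

The sufficiency of constant multipliers is classical: it is the analytic sectoriality of \cite[Chapter 3]{BS}, see also \cite{AC}. What is new is their necessity, and its dependence on the number of levels. The one-variable model for Theorem \ref{corner} is the Widom--Devinatz theorem \cite{Dev}, extended to matrix symbols in \cite{Rab}. The role of the $2^k$ corners in the stability of finite sections goes back to Kozak, see \cite[Chapter 8]{BS}. For scalar functions on the polydisc, the idea of testing against all weights is due to Nakazi \cite{Nak}, and it also underlies the interpolation theorems of \cite{CLW,McC}. The case $s=1$ of Theorem \ref{corner} is close to \cite{Nak}. For matrix-valued problems, duality produces matrix-valued weights, and the general theory calls for ampliations or stronger hypotheses \cite[Section 7]{DH}. Our main technical point is that two variables are enough to imitate a matrix-valued weight by a scalar one.

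Section \ref{loc} treats matrices of fixed size, Section \ref{asy} treats the limit $n\to\infty$, and Section \ref{app} contains the application to GMRES and some examples.

We close with some notation. Inequalities between multi-indices are componentwise, $\widehat n:=n_1\cdots n_k$, and $n\to\infty$ means $\min_ln_l\to\infty$. The Euclidean and spectral norms are both written $\|\cdot\|$, the spectrum of $A$ is $\Lambda(A)$, and $\re A:=(A+A^*)/2$. We let $\mathcal P_n:={\rm span}\{z^j:0\le j\le n-e\}$ and identify $\mathbb C^{s\widehat n}$ with $\mathcal P_n^s$. Then the sesquilinear form of $T_n(a)$ is
\begin{equation}\label{form}
(p,q)\longmapsto\int q^*ap,\qquad p,q\in\mathcal P_n^s.
\end{equation}

\section{Localization results for the eigenvalues of $T_n^{-1}(wg)T_n(wf)$}\label{loc}

After multiplying $f$ and $g$ by the same unimodular constant, \eqref{H} gives $\re g\ge dI$ a.e.\ for some $d>0$. A \emph{weight} is a scalar function $w\in L^1$ with $w\ge0$ and $\int w>0$. For every weight, $\re T_n(wg)$ is positive definite, so $A_n(w)$ is defined. We put $\|p\|_w^2:=\int\|p\|^2w$, use the same notation for the induced matrix norm, and set
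$$\sigma_n(a,w):=\min_{\|p\|_w=1}\ \max_{\|q\|_w=1}\left|\int q^*apw\right|,\qquad p,q\in\mathcal P_n^s.$$
By \eqref{form}, $\int q^*(f-\lambda g)pw=\int q^*g\,[(A_n(w)-\lambda I)p]\,w$. Therefore
\begin{equation}\label{res}
\frac d{\sigma_n(f-\lambda g,w)}\le\|(A_n(w)-\lambda I)^{-1}\|_w\le\frac{\|g\|_{L^\infty}}{\sigma_n(f-\lambda g,w)},
\end{equation}
where all three terms are $+\infty$ if $\lambda$ is an eigenvalue.

\begin{Definition}
$\Omega=\Omega(f,g)$ is the set of $\lambda\in\mathbb C$ for which there is no $C\in\mathcal M_s$ with $\re(C^*(f-\lambda g))\ge I$ a.e.
\end{Definition}

\begin{Proposition}\label{encl}
The set $\Omega$ is compact and contains $\Lambda(A_n(w))$ for all $n$ and all weights $w$. On compact subsets of $\mathbb C\setminus\Omega$, the norm $\|(A_n(w)-\lambda I)^{-1}\|_w$ is bounded independently of $n$ and $w$.
\end{Proposition}
\begin{proof}
If $C$ works for $\lambda$, the choice $q=Cp/\|Cp\|_w$ gives $\sigma_n(f-\lambda g,w)\ge1/\|C\|$, and \eqref{res} applies. Moreover, $2C$ works in a neighborhood of $\lambda$. For $|\lambda|>\|f\|_{L^\infty}/d$, a large positive multiple of $-\lambda I$ works.
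\end{proof}

\begin{Remark}\label{old}
The condition $0\notin{\rm Coh}[\mathcal{ENR}(S^{-1}(f-\lambda g)S)]$ means that a complex multiple of $C=(SS^*)^{-1}$ works. Thus, apart from borderline cases, the localization in \cite[Theorem 2]{DGMSS} restricts $C$ to multiples of positive definite matrices. Case \ref{cassini} shows that $\Omega$ can be strictly smaller.
\end{Remark}

The first main result says that, with at least two levels, Proposition \ref{encl} cannot be improved.

\begin{Theorem}\label{main}
Let $k\ge2$ and assume \eqref{H}.
\begin{itemize}
\item[(a)] If $n_1\cdots n_{k-1}\ge2s$ and $n_k\ge4s^2+3$, then $\ \overline{\bigcup_{w\in\mathcal W}\Lambda(A_n(w))}=\Omega$.
\item[(b)] Given $\epsilon>0$, for every $n$ with sufficiently large components there is $w\in\mathcal W$ such that each point of $\Omega$ is within $\epsilon$ of $\Lambda(A_n(w))$.
\end{itemize}
\end{Theorem}

The proof rests on two lemmas and a proposition. Let $K\subset\mathcal M_s\times\mathcal M_s$ be the support of the image of Lebesgue measure under $(f,g)$. It is compact, it contains $(f(x),g(x))$ for a.e.\ $x$, and $\re G\ge dI$ for $(F,G)\in K$. An \emph{$(N,r)$-pencil} is a pencil
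$$\Pi(\zeta)=(B^T\otimes I)\,\mathop{\rm diag}_{i=1,\ldots,N}(F_i-\zeta G_i)\,(B\otimes I),$$
where $(F_i,G_i)\in K$ and $B\in\mathbb R^{N\times r}$ has rank $r\ge1$. The coefficient of $-\zeta$ has positive definite real part. We repeatedly use the fact that the eigenvalues of a pencil depend continuously on its coefficients as long as the coefficient of $\zeta$ is invertible.

\begin{Lemma}\label{dual}
Every $\lambda\in\Omega$ is an eigenvalue of an $(N,r)$-pencil with $N\le4s^2+2$ and $r\le2s$.
\end{Lemma}
\begin{proof}
Consider the compact set $\mathcal S:=\{(F-\lambda G)uu^*:(F,G)\in K,\ \|u\|=1\}$. If $0\notin{\rm Coh}[\mathcal S]$, there is $C$ with $\re\tr(C^*M)\ge1$ for all $M\in\mathcal S$, which contradicts $\lambda\in\Omega$. So Carath\'eodory's theorem gives a relation $\sum_ia_iu_iu_i^*=0$ with at most $2s^2+1$ terms, where $a_i=F_i-\lambda G_i$ and $u_i\ne0$. List every term twice, once with $u_i$ and once with $\mathbf iu_i$. The new list has length $N\le4s^2+2$ and satisfies
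\begin{equation}\label{both}
\sum_ia_iu_iu_i^*=\sum_ia_iu_iu_i^T=0.
\end{equation}
Let the columns of $B$ be a basis of the subspace of $\mathbb R^N$ spanned by the real and imaginary parts of the $s$ vectors $((u_i)_l)_{i=1}^N$, $l=1,\ldots,s$. Then $u_i=\sum_\alpha B_{i\alpha}v_\alpha$ for some $v_1,\ldots,v_r\in\mathbb C^s$, not all zero. By \eqref{both}, $\sum_iB_{i\alpha}a_iu_i=0$ for every $\alpha$. This says that $\Pi(\lambda)$ annihilates $(v_1,\ldots,v_r)$.
\end{proof}

The next lemma is the only point of the proof where $k\ge2$ is needed.

\begin{Lemma}\label{interp}
Let $k\ge2$, let $x^{(1)},\ldots,x^{(N)}\in I_k$ have distinct last coordinates, and let $B\in\mathbb R^{N\times r}$. If $n_1\cdots n_{k-1}\ge r$ and $n_k>N$, there is a set $Z\subset I_k$ of $\widehat n-r$ points such that $\{p\in\mathcal P_n:p|_Z=0\}$ has a basis $p_1,\ldots,p_r$ with
$$p_\alpha(x^{(i)})=\varphi_iB_{i\alpha},\qquad\varphi_i\ne0.$$
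\end{Lemma}
\begin{proof}
In the variables $t_l=\tan(x_l/2)$, the elements of $\mathcal P_n$ are the functions $\varphi P$, where $\varphi=\prod_l(1-\mathbf it_l)^{1-n_l}$ and $P$ is a polynomial of degree less than $n_l$ in each $t_l$. Write $t=(t',t_k)$, and let $(t'_i,\tau_i)$ correspond to $x^{(i)}$. Choose a real tensor grid of size $n_1\times\cdots\times n_{k-1}$ that uses no coordinate of any $t_i'$. Its Lagrange polynomials $\ell_\alpha(t')$ are real and do not vanish at the $t'_i$.

For $\alpha\le r$ there is a real polynomial $R_\alpha$ of degree $n_k-1$, with simple real zeros, such that $R_\alpha(\tau_i)=B_{i\alpha}/\ell_\alpha(t'_i)$ for all $i$. Indeed, take the interpolant of degree less than $N$, and add a large multiple of a real polynomial of degree $n_k-1$ whose zeros are real, simple, and include the $\tau_i$.

On the line above the $\alpha$-th grid point, put in $Z$ the zeros of $R_\alpha$ if $\alpha\le r$, and any $n_k$ points if $\alpha>r$. By Lagrange interpolation in $t'$, the polynomial $P$ vanishes on $Z$ if and only if it is a combination of the $r$ independent polynomials $\ell_\alpha(t')R_\alpha(t_k)$. Take $p_\alpha:=\varphi\ell_\alpha R_\alpha$.
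\end{proof}

\begin{Proposition}\label{realize}
Let $k\ge2$, let $\Pi$ be an $(N,r)$-pencil, and let $n_1\cdots n_{k-1}\ge r$ and $n_k>N$. For every $\epsilon>0$ there is $w\in\mathcal W$ such that each eigenvalue of $\Pi$ is within $\epsilon$ of $\Lambda(A_n(w))$.
\end{Proposition}
\begin{proof}
After an arbitrarily small change of $\Pi$, we may assume that $(F_i,G_i)=(f(x^{(i)}),g(x^{(i)}))$, where the $x^{(i)}$ are Lebesgue points of $(f,g)$ with distinct last coordinates. Apply Lemma \ref{interp}.

Let $\chi_{y,\delta}$ be the indicator of the cube with center $y$ and side $\delta$, normalized by $\int\chi_{y,\delta}=1$. Along a suitable sequence $\delta\to0$, the averages $\int(f,g)\chi_{y,\delta}$ converge for every $y\in Z$ to a pair $(F_y,G_y)$ with $\re G_y\ge dI$. For $M>0$ put
$$w_{M,\delta}:=\sum_{i=1}^N|\varphi_i|^{-2}\chi_{x^{(i)},\delta}+M^2\sum_{y\in Z}\chi_{y,\delta}.$$
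Along that sequence, the form of $T_n(w_{M,\delta}(f-\zeta g))$ converges to
\begin{equation}\label{atomic}
\sum_{i=1}^N|\varphi_i|^{-2}q(x^{(i)})^*(F_i-\zeta G_i)p(x^{(i)})+M^2\sum_{y\in Z}q(y)^*(F_y-\zeta G_y)p(y).
\end{equation}
By dimension, the restriction map $\mathcal P_n\to\mathbb C^Z$ is onto. For $y\in Z$ choose $p_y\in\mathcal P_n$ equal to $1$ at $y$ and to $0$ on the rest of $Z$. In the basis formed by the $p_\alpha$ and the $p_y/M$, the matrix of \eqref{atomic} is
$$\Pi(\zeta)\oplus\bigoplus_{y\in Z}(F_y-\zeta G_y)+O(1/M),$$
the error being measured on the two coefficients. A change of basis does not affect the eigenvalues of a pencil. It now suffices to choose $M$ large, then $\delta$ small, and finally $w\in\mathcal W$ close to $w_{M,\delta}$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Item (a) follows from Proposition \ref{encl}, Lemma \ref{dual} and Proposition \ref{realize}. For (b), take a finite $\epsilon/2$-net of $\Omega$ and apply Lemma \ref{dual} to each of its points. The direct sum of the resulting pencils is again an $(N,r)$-pencil, with block diagonal $B$. Apply Proposition \ref{realize} to it, with $\epsilon/2$ in place of $\epsilon$.
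\end{proof}

When $s=1$ one level is enough. The relation in Lemma \ref{dual} then reads $\lambda=\sum_i|u_i|^2F_i/\sum_i|u_i|^2G_i$, and this is a limit of numbers $A_e(w)=\int wf/\int wg$. In the block case the restriction on $k$ cannot be removed.

\begin{Theorem}\label{onelevel}
Let $k=1$, $s\ge2$ and $g=I$. There are a matrix-valued trigonometric polynomial $f$ and an $\epsilon>0$ such that $0\in\Omega(f,g)$, while no matrix $A_n(w)$, for any $n$ and any weight $w$, has an eigenvalue of modulus less than $\epsilon$.
\end{Theorem}
\begin{proof}
It is enough to treat $s=2$, since we can then pass to $f\oplus I$. Let $P(x)$ be the orthogonal projection onto the span of $(\cos x,\sin x)^T$, and set
$$f:=\varrho P+(I-P)+bJ,\qquad\varrho:=(1-\cos3x)(1-\sin x),\qquad b:=1+4\cos x,\qquad J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
The zeros of $\varrho\ge0$ are $x_1=0$, $x_2=\pi/2$ and $x_{3,4}=\pm2\pi/3$. The values of $b$ there are $b_j=5,1,-1,-1$, and those of $P$ are
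$$P_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad P_2=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad P_{3,4}=\frac14\begin{pmatrix}1&\mp\sqrt3\\\mp\sqrt3&3\end{pmatrix}.$$
Up to a factor, the only linear relation among them is $P_1+3P_2-2P_3-2P_4=0$. Since $f(x_j)P_j=b_jJP_j$, the positive numbers $c_j=\frac15,3,2,2$ satisfy $\sum_jc_jf(x_j)P_j=0$. Multiplying by $C^*$ and taking traces shows that no $C$ works for $\lambda=0$. Hence $0\in\Omega$.

Suppose that $A_{n_m}(w_m)p_m=\lambda_mp_m$ with $\|p_m\|_{w_m}=1$ and $\lambda_m\to0$. The Fourier coefficients of $Y_m:=w_m(f-\lambda_mI)p_m$ with indices $0,\ldots,n_m-1$ vanish. Consequently
$$\int Y_mp_m^*=0,\qquad\int{\rm e}^{\mathbf ix}Y_mp_m^*=(\widehat{Y_m})_{-1}\,(\widehat{p_m})_0^*,$$
and the second matrix has rank at most one. Along a subsequence, the densities $w_mp_mp_m^*$ converge weakly to a positive semidefinite matrix measure $X$ on the circle whose trace has mass one. In the limit,
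\begin{equation}\label{rankone}
\int f\,dX=0,\qquad\det\int{\rm e}^{\mathbf ix}f\,dX=0.
\end{equation}
Take the real part of the trace in the first identity. As $\re f=\varrho P+(I-P)\ge0$, we find that $X=\sum_jc_j'P_j\delta_{x_j}$. The first identity then forces $c'_j=tc_j$ with $t>0$. A direct computation gives
$$\int{\rm e}^{\mathbf ix}f\,dX=tJ\left(P_1+3\mathbf iP_2-2{\rm e}^{2\pi\mathbf i/3}P_3-2{\rm e}^{-2\pi\mathbf i/3}P_4\right)=\frac{3t}2J\begin{pmatrix}1&\mathbf i\\\mathbf i&1+2\mathbf i\end{pmatrix}.$$
This matrix is invertible, which contradicts \eqref{rankone}.
\end{proof}

\section{Asymptotic results for $\{T_n^{-1}(wg)T_n(wf)\}_{n\in\mathbb N^k}$}\label{asy}

In Theorem \ref{main} the factor is chosen after $n$. We now fix the factor first. We call $\lambda$ a \emph{limit point of the eigenvalues} if ${\rm dist}(\lambda,\Lambda(A_n(w)))\to0$ along some sequence $n\to\infty$.

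\begin{Theorem}\label{single}
Let $k\ge2$, assume \eqref{H}, and regard $f,g$ as functions of $(x,y)\in I_{k+1}$ that do not depend on $y$. There is $W\in L^1(I_{k+1})$, $W\ge1$, such that the limit points of the eigenvalues of $\{A_n(W)\}_{n\in\mathbb N^{k+1}}$ are exactly the points of $\Omega$.
\end{Theorem}
\begin{proof}
By Theorem \ref{main} we can choose $n^{(m)}\to\infty$ in $\mathbb N^k$, factors $w_m\in\mathcal W$, and eigenvalues $\lambda_m$ of $A_{n^{(m)}}(w_m)$, so that every point of $\Omega$ is the limit of a subsequence of $\{\lambda_m\}$. Rescale so that $w_m\ge1$. Take disjoint open intervals $J_m\subset(-\pi,\pi)$ with $\sum_m|J_m|\max w_m<\infty$. Put $W(x,y):=w_m(x)$ for $y\in J_m$, and $W:=1$ elsewhere.

Fix $m$ and let $n=(n^{(m)},l)$. Up to a permutation, $T_n(W(f-\lambda_mg))$ is the one-level matrix $T_l(\Psi)$, where
$$\Psi(y):=T_{n^{(m)}}\big(W(\cdot,y)(f-\lambda_mg)\big)$$
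is integrable, and singular on $J_m$. By Tilli's theorem \cite{Tilli}, the singular values of block Toeplitz matrices with an integrable symbol are distributed as those of the symbol. So there is $c>0$ such that, for every $\delta\in(0,1)$ and all large $l$, at least $cl$ singular values of $T_l(\Psi)$ are below $\delta$. The trace norm of $T_l(\Psi)$ is $O(l)$ by \eqref{form}, so the product of the remaining singular values is at most ${\rm e}^{O(l)}$. Hence $|\det T_l(\Psi)|^{1/l}\to0$.

All singular values of $T_n(Wg)$ are at least $d$, so $|\det(A_n(W)-\lambda_mI)|^{1/l}\to0$ as well. The order of this matrix is proportional to $l$, and therefore ${\rm dist}(\lambda_m,\Lambda(A_n(W)))\to0$ as $l\to\infty$. A diagonal argument shows that every point of $\Omega$ is a limit point. By Proposition \ref{encl} there are no others.
\end{proof}

For continuous positive factors the relevant set can be smaller than $\Omega$. For $\eta\in\{\pm1\}^k$, let $\mathcal A_\eta$ be the space of $\mathcal M_s$-valued trigonometric polynomials $F$ such that $\widehat F_j=0$ unless $\eta_lj_l\ge0$ for all $l$.

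\begin{Definition}
Let $f,g$ be continuous and $2\pi$-periodic in each variable. The set $\Omega_\infty=\Omega_\infty(f,g)$ is defined as follows: $\lambda\notin\Omega_\infty$ if, for every $\eta\in\{\pm1\}^k$, there is $F_\eta\in\mathcal A_\eta$ with $\re(F_\eta^*(f-\lambda g))\ge I$ everywhere.
\end{Definition}

Constants belong to every $\mathcal A_\eta$, so $\Omega_\infty\subseteq\Omega$. Here is the second main result.

\begin{Theorem}\label{corner}
Let $k\ge2$, and let $f,g$ be continuous, periodic, and satisfy \eqref{H}.
\begin{itemize}
\item[(a)] If $\lambda\notin\Omega_\infty$, there is $M<\infty$ such that $\limsup_{n\to\infty}\|(A_n(w)-\lambda I)^{-1}\|_w\le M$ for every continuous periodic $w>0$. In particular, for such $w$, all limit points of the eigenvalues lie in $\Omega_\infty$.
\item[(b)] If $\lambda\in\Omega_\infty$, then for every $M<\infty$ there is $w\in\mathcal W$ such that $\|(A_n(w)-\lambda I)^{-1}\|_w\ge M$ for all $n$ with sufficiently large components.
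\end{itemize}
\end{Theorem}

Two preliminary results are needed for (b). The first turns the absence of a multiplier into a matrix-valued weight $\sum_ic_iu_iu_i^*$. The second allows us to imitate that weight by a scalar one. From now on, ``polynomial'' without further qualification means that only nonnegative powers occur.

\begin{Lemma}\label{matrixweight}
Let $a$ be a continuous periodic $\mathcal M_s$-valued function, and suppose that no $F\in\mathcal A_e$ satisfies $\re(F^*a)\ge I$. For every $\epsilon>0$ there are $u_i\in\mathbb C^s$, $c_i\in\mathcal W$ and $\mathbb C^s$-valued trigonometric polynomials $b_i$, $i=1,\ldots,N$, such that
\begin{equation}\label{three}
\sum_i\|u_i\|^2\!\int c_i=1,\qquad\sum_i\int\Big\|au_i-\frac{b_i}{c_i}\Big\|^2c_i<\epsilon^2,\qquad\sum_i(\widehat{b_i})_j\,u_i^*=0\quad\text{for all }j\ge0.
\end{equation}
\end{Lemma}
\begin{proof}
Among the continuous Hermitian-valued functions on the torus, the real subspace $\{\re(F^*a):F\in\mathcal A_e\}$ misses the open cone of positive definite functions. By the Hahn--Banach and Riesz theorems, there are a probability measure $\tau$ and a Borel function $H\ge0$ with $\tr H=1$ such that $\re\int\tr(F^*aH)\,d\tau=0$ for all $F\in\mathcal A_e$. Equivalently, $\int z^{-j}aH\,d\tau=0$ for all $j\ge0$.

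For a Fej\'er kernel $\mathcal K$ and $\delta>0$, put
$$X(x):=\int\mathcal K(x-y)H(y)\,d\tau(y)+\delta I,\qquad Y(x):=\int\mathcal K(x-y)a(y)H(y)\,d\tau(y),\qquad E:=a-YX^{-1}.$$
Then $\widehat Y_j=0$ for $j\ge0$, and
$$E(x)X(x)=\int\mathcal K(x-y)(a(x)-a(y))H(y)\,d\tau(y)+\delta a(x).$$
Multiply on the right by $E(x)^*$, take the trace, and use the Cauchy--Schwarz inequality. This gives
$$\tr(EXE^*)(x)\le\int\mathcal K(x-y)\|a(x)-a(y)\|^2d\tau(y)+\delta s\|a(x)\|^2.$$
Since $\int\tr X\ge1$, a suitable choice of $\mathcal K$ and $\delta$ yields
\begin{equation}\label{small}
\int\tr(EXE^*)<\epsilon^2\int\tr X.
\end{equation}

By a partition of unity, $X$ is a uniform limit of functions $\sum_ic_iu_iu_i^*$ with $c_i\in\mathcal W$. Replace $X$ by one of them, keeping $Y$ and redefining $E$ accordingly, so that $X>0$ and \eqref{small} still hold. Set $b_i:=c_iYX^{-1}u_i$. Then
$$\sum_ib_iu_i^*=Y,\qquad\sum_i\|au_i-b_i/c_i\|^2c_i=\tr(EXE^*).$$
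Finally, replace the $b_i$ by their Fej\'er means of a common large order, and divide all $b_i$ and $c_i$ by $\int\tr X$.
\end{proof}

\begin{Proposition}\label{gadget}
Let $L$ be a subspace of $\mathbb C^N$ and let $\delta>0$. There are trigonometric polynomials $\omega_0\ge0$ and $\omega_1,\ldots,\omega_N>0$ on the two-dimensional torus, with $\int\omega_i=1$ for $i\ge1$, having the following properties. Put $\omega:=\sum_{i=0}^N\omega_i$ and $\kappa(q):=(\int q\,\omega_i)_{i=1}^N$.
\begin{itemize}
\item[$(p_1)$] ${\rm dist}(\kappa(q),L)\le\delta\|q\|_\omega$ for every polynomial $q(y_1,y_2)$.
\item[$(p_2)$] $\|\kappa(q)\|\le\delta\|q\|_\omega$ for every polynomial $q$ divisible by $y_1$ or by $y_2$.
\item[$(p_3)$] For every $\xi\in L$ there is a polynomial $v$ with $\int|v|^2\omega_0+\sum_{i=1}^N\int|v-\xi_i|^2\omega_i\le\delta^2\|\xi\|^2$.
\end{itemize}
\end{Proposition}
\begin{proof}
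Since $\|\kappa(q)\|\le\|q\|_\omega$, a small perturbation of $L$ only changes $\delta$ slightly. So we may assume that $L$ is defined by $R\le N$ independent equations
$$\sum_{i=1}^N\gamma_{\rho i}\xi_i=0,\qquad\rho=N+1,\ldots,N+R,$$
with all $\gamma_{\rho i}\ne0$. We first construct singular measures $\mu_0,\ldots,\mu_N$ with the three properties, and then smooth them. The construction depends on a small $\theta>0$, and the constants in $O(\cdot)$ depend only on $N$ and the $\gamma_{\rho i}$.

\emph{Step 1: a grid of curves in the bidisc.} Consider the automorphisms $m_\tau(t):=(t+\tanh\tau)/(1+t\tanh\tau)$ of the unit disc, for which $m_\tau(\tanh\zeta)=\tanh(\zeta+\tau)$. Define two families by
$$\beta_i:=m_{2i\theta}\quad(1\le i\le N),\qquad\beta_\rho:=-m_{-2\rho\theta}\quad(N<\rho\le N+R).$$
The difference of two distinct M\"obius maps has at most two zeros, counted with multiplicity. For two maps of the same family these are $\pm1$. The zeros of $\beta_i-\beta_\rho$ are $t_{i\rho}:=\tanh((\rho-i)\theta)=O(\theta)$ and $1/t_{i\rho}$, and the latter lies outside the closed disc.

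Let $\psi_\rho(t):=\prod_{i=1}^N(t-t_{i\rho})$. Choose $o_\rho$, the exponential of a polynomial, such that
$$o_\rho(t_{i\rho})=\theta^{-1/2}\gamma_{\rho i}\,\psi_\rho'(t_{i\rho}),\qquad i=1,\ldots,N.$$
Let $m$ be normalized arc length on the circle. For $1\le i\le N$, let $\mu_i$ be the image of $m$ under $t\mapsto(t,\beta_i(t))$. Let $\mu_0$ be the sum over $\rho$ of the images of $|o_\rho|^2m$ under $t\mapsto(t,\beta_\rho(t))$, and put $\mu:=\sum_{i=0}^N\mu_i$. If $q$ is a polynomial and $q_l(t):=q(t,\beta_l(t))$, then
$$\|q\|_\mu^2=\sum_i\|q_i\|_{L^2(m)}^2+\sum_\rho\|o_\rho q_\rho\|_{L^2(m)}^2,\qquad\int q\,d\mu_i=q_i(0)\quad(i\ge1).$$

\emph{Step 2: properties $(p_1)$ and $(p_2)$.} By the residue theorem,
$$\sum_i\gamma_{\rho i}\,q_\rho(t_{i\rho})=\frac{\theta^{1/2}}{2\pi\mathbf i}\oint_{|t|=1}\frac{o_\rho q_\rho}{\psi_\rho}\,dt=O(\theta^{1/2})\|q\|_\mu.$$
Moreover, $q_\rho(t_{i\rho})=q_i(t_{i\rho})=q_i(0)+O(\theta)\|q\|_\mu$ by Cauchy's formula. Thus $(q_i(0))_i$ satisfies the equations of $L$ up to $O(\theta^{1/2})\|q\|_\mu$, which gives $(p_1)$.

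If $q=y_1\widetilde q$, then $q_i(0)=0$. If $q=y_2\widetilde q$, then $q_i(0)=\beta_i(0)\widetilde q_i(0)=O(\theta)\|q\|_\mu$. This gives $(p_2)$.

\emph{Step 3: property $(p_3)$.} Let $\xi\in L$ be a unit vector, and define the entire functions
$$h_i(t):=\xi_i,\qquad h_\rho(t):=\frac{\theta^{-1/2}}{o_\rho(t)}\sum_i\gamma_{\rho i}\,\xi_i\,\frac{\psi_\rho(t)}{t-t_{i\rho}}.$$
Then $h_\rho(t_{i\rho})=\xi_i=h_i(t_{i\rho})$. On the circle, $\psi_\rho(t)/(t-t_{i\rho})=t^{N-1}+O(\theta)$. Since $\sum_i\gamma_{\rho i}\xi_i=0$, it follows that $o_\rho h_\rho=O(\theta^{1/2})$ there.

It remains to glue the $h_l$ into one polynomial. The function
$$U(t,y):=\sum_{l=1}^{N+R}h_l(t)\prod_{l'\ne l}\frac{y-\beta_{l'}(t)}{\beta_l(t)-\beta_{l'}(t)}$$
satisfies $U(t,\beta_l(t))=h_l(t)$. At a point $t_{i\rho}$, the values $\beta_l(t)$ coincide only in disjoint pairs, with one member from each family. The two terms of such a pair have at most simple poles, and their residues cancel because the corresponding $h_l$ agree. So the only poles of $U$ in $|t|\le1$ are at $t=\pm1$, and they have order less than $N$.

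Let $\chi_j(t):=\big(1-((1+t^2)/2)^j\big)^N$. Then $\chi_jU$ is holomorphic near the closed bidisc. Also, $|\chi_j|\le2^N$ on the circle, and $\chi_j\to1$ there except at $\pm1$. Taking $j$ large, and then a Taylor polynomial $v$ of $\chi_jU$, we obtain
\begin{equation}\label{v}
\int|v|^2d\mu_0+\sum_{i\ge1}\int|v-\xi_i|^2d\mu_i=O(\theta).
\end{equation}
Do this for an orthonormal basis of $L$ and extend by linearity.

\emph{Step 4: smoothing.} Fix $\theta$ small. Let $\omega_i:=\mu_i*\mathcal K$, where $\mathcal K$ is a strictly positive trigonometric polynomial of mean one. Rotations of the torus preserve polynomials and divisibility by $y_1$ or $y_2$. Hence $(p_1)$ and $(p_2)$ pass from the $\mu_i$ to the $\omega_i$, by convexity and the Cauchy--Schwarz inequality. If $\mathcal K$ is sufficiently concentrated at the origin, the finitely many estimates \eqref{v} for the basis also persist.
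\end{proof}

\begin{proof}[Proof of Theorem \ref{corner}]
Put $a:=f-\lambda g$. By \eqref{res}, it is enough to estimate $\sigma_n(a,w)$.

(a) We use the standard localization by a quadratic partition of unity. Take Lipschitz functions $\phi_{\pm1}:\mathbb R\to[0,1]$ with $\phi_1^2+\phi_{-1}^2=1$, $\phi_1=0$ on $[2/3,\infty)$, and $\phi_{-1}=0$ on $(-\infty,1/3]$. Let $D_\eta$ be the operator on $L^2$ that multiplies the $j$-th Fourier coefficient by $\prod_l\phi_{\eta_l}(j_l/n_l)$. It is a self-adjoint contraction, and $\sum_\eta D_\eta^2=I$. Its commutator with multiplication by a fixed continuous periodic function tends to zero in norm as $n\to\infty$. This is clear for monomials, and follows in general by uniform approximation.

Fix $w$, let $p\in\mathcal P_n^s$ with $\|p\|_w=1$, and set $q:=\sum_\eta F_\eta D_\eta^2p$. The definition of $\mathcal A_\eta$ ensures that $q\in\mathcal P_n^s$ for large $n$. Uniformly in $p$,
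$$\re\int q^*apw=\sum_\eta\re\int(D_\eta p)^*F_\eta^*a\,(D_\eta p)\,w+o(1)\ge\sum_\eta\|D_\eta p\|_w^2+o(1)=1+o(1).$$
Commuting $D_\eta^2$ with $w^{1/2}$ also gives $\|q\|_w\le\sum_\eta\|F_\eta\|_{L^\infty}+o(1)$. Hence $\liminf_n\sigma_n(a,w)\ge1/\sum_\eta\|F_\eta\|_{L^\infty}$, and this bound does not depend on $w$.

(b) Reflecting a variable in both $a$ and $w$ leaves $\sigma_n(a,w)$ unchanged. So we may assume that the corner with no multiplier is $\eta=e$. Fix $\epsilon>0$ and take $u_i,c_i,b_i$ from Lemma \ref{matrixweight}. Put $u_0:=0$ and $c_0:=1$. Below, $C$ denotes constants that depend only on $a$ and on these data.

Apply Proposition \ref{gadget} to $L:=\{(\alpha^Tu_i)_{i=1}^N:\alpha\in\mathbb C^s\}$, with a small $\delta$. Using $(p_3)$ on each component, we get a $\mathbb C^s$-valued polynomial $v$ with
\begin{equation}\label{vv}
\sum_{i=0}^N\int\|v-u_i\|^2\omega_i\le C\delta^2.
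\end{equation}
For a function $\phi$ on the two-dimensional torus, write $\phi^{[\nu]}(x):=\phi(z_1^\nu,z_2^\nu)$. For continuous periodic $\phi$ and $\psi$ we have $\int\psi\phi^{[\nu]}\to\int\psi\int\phi$ as $\nu\to\infty$. Define
$$w:=\sum_{i=0}^Nc_i\,\omega_i^{[\nu]}\in\mathcal W,\qquad p:=v^{[\nu]}.$$
By \eqref{three} and \eqref{vv}, $\|p\|_w\ge1-C\delta$ for large $\nu$.

Let $q$ be any $\mathbb C^s$-valued polynomial in $z$, of any degree. We split
\begin{equation}\label{split}
\int q^*apw=\sum_{i=0}^N\int q^*a(p-u_i)\,c_i\omega_i^{[\nu]}+\sum_{i=1}^N\int q^*\Big(au_i-\frac{b_i}{c_i}\Big)c_i\omega_i^{[\nu]}+\sum_{i=1}^N\int q^*b_i\,\omega_i^{[\nu]}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{vv}, the first sum has modulus at most $C\delta\|q\|_w$. Likewise, by \eqref{three}, the second has modulus at most $\epsilon\|q\|_w$ once $\nu$ is large, independently of $q$.

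For the third sum, let $S$ be the finite set of frequencies of the $b_i$, and take $\nu$ larger than all $|j_l|$ with $j\in S$. For $j\in S$, average $z^{-j}q$ over the translations by multiples of $2\pi/\nu$ in $x_1,x_2$ and over all translations in $x_3,\ldots,x_k$. The result is $q_j^{[\nu]}$, where
$$q_j(y_1,y_2):=\sum_{m_1,m_2\in\mathbb Z}\widehat q_{j+\nu(m_1,m_2,0,\ldots,0)}\,y_1^{m_1}y_2^{m_2}.$$
These translations leave every $\omega_i^{[\nu]}$ invariant. Therefore $\|q_j\|_\omega\le\|q\|_{\omega^{[\nu]}}\le C\|q\|_w$, and the third sum in \eqref{split} equals
$$\sum_{j\in S}\ \sum_{i=1}^N\Big(\int q_j\,\omega_i\Big)^*(\widehat{b_i})_j.$$
By the choice of $\nu$, each $q_j$ is a polynomial. There are three possibilities.
\begin{itemize}
\item If $j_l<0$ for some $l\ge3$, then $q_j=0$.
\item If $j_l<0$ for some $l\le2$, then $y_l$ divides $q_j$. By $(p_2)$, the inner sum has modulus at most $C\delta\|q\|_w$.
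\item If $j\ge0$, then $(p_1)$, applied to each component, gives $Q_j\in\mathcal M_s$ with $\|\int q_j\omega_i-Q_ju_i\|\le C\delta\|q\|_w$ for all $i\ge1$. By \eqref{three},
$$\sum_i(Q_ju_i)^*(\widehat{b_i})_j=\tr\Big(Q_j^*\sum_i(\widehat{b_i})_j\,u_i^*\Big)=0,$$
so the inner sum again has modulus at most $C\delta\|q\|_w$.
\end{itemize}
Altogether, $|\int q^*apw|\le(\epsilon+C\delta)\|q\|_w$ for every polynomial $q$. Choose $\delta$ small and then $\nu$ large. We obtain $\sigma_n(a,w)\le2\epsilon$ for every $n$ such that $p\in\mathcal P_n^s$. Since $\epsilon$ is arbitrary, (b) follows.
\end{proof}

\section{Some applications and examples}\label{app}

\subsection{The worst-case convergence factor}

Let $\mathcal R_m$ be the set of univariate polynomials $P$ of degree at most $m$ with $P(0)=1$. After $m$ steps of GMRES in the inner product of $\|\cdot\|_w$, the relative residual for $A_n(w)$ is at most $\min_{P\in\mathcal R_m}\|P(A_n(w))\|_w$. This is the ideal GMRES bound \cite{GT}. Put
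$$\mathcal G_m:=\sup_{n\in\mathbb N^k,\ w\in\mathcal W}\ \min_{P\in\mathcal R_m}\|P(A_n(w))\|_w,\qquad\mathcal E_m:=\min_{P\in\mathcal R_m}\ \max_{\lambda\in\Omega}|P(\lambda)|.$$

\begin{Proposition}\label{gmres}
If $k\ge2$ and \eqref{H} holds, then $\lim_{m\to\infty}\mathcal G_m^{1/m}=\inf_{m\ge1}\mathcal E_m^{1/m}$.
\end{Proposition}
\begin{proof}
Fix $m$, and let $S=\Lambda(A_n(w))\subseteq\Omega$ be as in Theorem \ref{main}(b). If $\Omega$ is finite, then $S=\Omega$ for small $\epsilon$. If $\Omega$ is infinite, the maximum modulus on $\Omega$ is a norm on the polynomials of degree at most $m$, so $\max_S|P|\ge(1-O(\epsilon))\max_\Omega|P|$ uniformly in $P$. A matrix norm dominates the spectral radius, and thus $\mathcal G_m\ge\mathcal E_m$.

Conversely, let $t>\mathcal E_{m_0}$. Choose $P\in\mathcal R_{m_0}$ and a contour surrounding $\Omega$ on which $|P|<t$. Cauchy's formula and Proposition \ref{encl} give $\|P(A_n(w))^j\|_w\le Ct^j$, with $C$ independent of $j,n,w$. Hence $\limsup_m\mathcal G_m^{1/m}\le t^{1/m_0}$.
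\end{proof}

\subsection{2-level examples}

In the following examples $k=2$ and $g=I$.

\begin{Case}\label{cassini}
Let $0<\beta<1$ and
$$f=\begin{pmatrix}1&\beta z_1\\\beta z_2&-1\end{pmatrix}.$$
We claim that $\Omega=\{\lambda:|\lambda^2-1|\le\beta^2\}$, the union of two disjoint filled Cassini ovals. Outside this set, a diagonal unitary $C$ makes the diagonal of $\re(C^*(f-\lambda I))$ equal to $(|1-\lambda|,|1+\lambda|)$. The off-diagonal entries have modulus at most $\beta$, so a large multiple of $C$ works. Inside the set, the convex hull of the values of $f-\lambda I$ contains a singular matrix, so no $C$ works.

The region of \cite[Theorem 2]{DGMSS} contains the interior of the convex hull of the two ovals, and hence contains $0$. By contrast, Proposition \ref{gmres} gives a convergence factor at most $\beta$, through $P(\lambda)=1-\lambda^2$. For $w=1$ the matrices are triangular, with eigenvalues $\pm1$ only. By Theorem \ref{main}, a suitable $w\in\mathcal W$ spreads the eigenvalues over both ovals.
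\end{Case}

\begin{Case}
The scalar symbols $f_1=\exp(2z_1)$ and $f_2=\exp(2z_1/z_2)$ have the same distribution of values. Their arguments fill $[-2,2]$, so $0\in\Omega$ for both. Also, $T_n(f_1)$ and $T_n(f_2)$ are exponentials of matrices of norm at most $2$, so their inverses have norm at most ${\rm e}^2$.

Theorem \ref{corner} separates the two symbols. For $f_1$, approximations of multiples of $f_1$ and of $1/\overline{f_1}$ serve as multipliers for $\eta_1=1$ and $\eta_1=-1$, respectively. Thus $0\notin\Omega_\infty$. The symbol $f_2$, of the type considered in \cite{DoHo}, is invariant under $x\mapsto x+te$. Averaging a multiplier $F_e$ over these translations makes it constant, so $\Omega_\infty=\Omega\ni0$. Hence a factor $w\in\mathcal W$ can make $\|A_n(w)^{-1}\|_w$ as large as we wish, for all large $n$, in the case of $f_2$ but not in the case of $f_1$.
\end{Case}

To sum up, with two or more levels the constant multipliers describe exactly, up to closure, where a common scalar factor can put the eigenvalues. For continuous symbols, the analytic multipliers describe exactly where it can make the resolvents persistently large. Two questions are left open. Theorem \ref{corner}(b) concerns resolvents, and we have not shown that limit points of true eigenvalues, for $w\in\mathcal W$, are dense in $\Omega_\infty$. Also, Theorem \ref{onelevel} shows that the one-level block case has a different answer, which we have not determined.

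\begin{thebibliography}{99}\small
\bibitem{AC} E. Azoff, K. Clancey, \emph{Toeplitz operators with sectorial matrix-valued symbols}, Indiana Univ. Math. J. 26 (1977).
\bibitem{BS} A. B\"ottcher, B. Silbermann, \emph{Analysis of Toeplitz Operators}, 2nd ed., Springer, 2006.
\bibitem{CLW} B. Cole, K. Lewis, J. Wermer, \emph{Pick conditions on a uniform algebra and von Neumann inequalities}, J. Funct. Anal. 107 (1992).
\bibitem{DH} K. R. Davidson, R. Hamilton, \emph{Nevanlinna--Pick interpolation and factorization of linear functionals}, arXiv:1008.1090.
\bibitem{Dev} A. Devinatz, \emph{Toeplitz operators on $H^2$ spaces}, Trans. Amer. Math. Soc. 112 (1964).
\bibitem{DGMSS} M. Donatelli, C. Garoni, M. Mazza, S. Serra-Capizzano, D. Sesana, \emph{Spectral behavior of preconditioned non-Hermitian multilevel block Toeplitz matrices with matrix-valued symbol}, arXiv:1404.7101.
\bibitem{DoHo} R. G. Douglas, R. Howe, \emph{On the $C^*$-algebra of Toeplitz operators on the quarter-plane}, Trans. Amer. Math. Soc. 158 (1971).
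\bibitem{GT} A. Greenbaum, L. N. Trefethen, \emph{GMRES/CR and Arnoldi/Lanczos as matrix approximation problems}, SIAM J. Sci. Comput. 15 (1994).
\bibitem{HST} T. Huckle, S. Serra-Capizzano, C. Tablino-Possio, \emph{Preconditioning strategies for non-Hermitian Toeplitz linear systems}, Numer. Linear Algebra Appl. 12 (2005).
\bibitem{McC} S. McCullough, \emph{Nevanlinna--Pick type interpolation in a dual algebra}, J. Funct. Anal. 135 (1996).
\bibitem{Nak} T. Nakazi, \emph{Norms of Hankel operators and uniform algebras}, Trans. Amer. Math. Soc. 299 (1987).
\bibitem{Rab} M. Rabindranathan, \emph{On the inversion of Toeplitz operators}, J. Math. Mech. 19 (1969).
\bibitem{Serra} S. Serra, \emph{The extension of the concept of the generating function to a class of preconditioned Toeplitz matrices}, Linear Algebra Appl. 267 (1997).
\bibitem{ST} S. Serra-Capizzano, P. Tilli, \emph{Extreme singular values and eigenvalues of non-Hermitian block Toeplitz matrices}, J. Comput. Appl. Math. 108 (1999).
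\bibitem{Tilli} P. Tilli, \emph{A note on the spectral distribution of Toeplitz matrices}, Linear Multilinear Algebra 45 (1998).
\end{thebibliography}

\end{document}
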